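# Shuffle and Eliminate: Orthogonal Group-and-Shuffle Matrices of Power-of-Two Sizes Are Universal at Asymptotically Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal group-and-shuffle ($\mathcal{GS}$) matrix is a product of block-diagonal factors with orthogonal $b\times b$ blocks, separated by a fixed perfect shuffle. Logarithmically many factors give a dense $n\times n$ matrix, while at least $(n-1)/(b-1)$ are needed to reach all orthogonal matrices. We prove that this lower bound is asymptotically attained. Suppose that $b\le n$ are powers of two, or more generally that $n=db^k$ with $d$ a proper divisor of $b$. Then every orthogonal matrix is exactly a product of $(1+o(1))\,n/(b-1)$ factors as $k\to\infty$, uniformly in $b$, and of $O(n/b)$ factors for every $k$. For the same sizes, $O(\rho/b+k^7)$ factors represent every orthogonal matrix that differs from the identity by rank at most $\rho$. The main tool is a QR elimination schedule that follows the shuffle and turns almost every parameter into a new zero.

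## 1 Introduction

Orthogonal fine-tuning adapts a pretrained weight matrix by multiplying it with a learnable orthogonal matrix [Qiu et al., 2023]. To save parameters, that matrix is restricted to a structured class. Gorbunov et al. [2024] proposed to alternate block-diagonal factors with the perfect shuffle. They proved that with $r$ blocks of size $b$ this gives a dense matrix after $1+\lceil\log_b r\rceil$ factors, and that no other permutations do so sooner.

Density is only a proxy for expressiveness. It says that every input can influence every output, but it does not say which orthogonal maps are available. One would like to know whether the fixed shuffle wastes parameters.

There is a reason to suspect that it does. Classical factorizations of orthogonal matrices return to the same few coordinates many times in quick succession. The shuffle keeps two coordinates that have just met apart for about $\log_b n$ steps. Simulating a classical factorization therefore spends most factors on moving data.

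We show that this loss can be avoided. The results hold for $n=db^k$ with $d$ a proper divisor of $b$, which covers all cases where $b\le n$ are powers of two.

Our contributions:

- We prove that $(1+o(1))\,n/(b-1)$ factors with the fixed shuffle give all of $O(n)$ as $k\to\infty$. The leading constant cannot be improved, even by permutations that depend on the target matrix.
- We show that any $\rho$ orthonormal columns can be prescribed with $(2+o(1))\rho/(b-1)+O(k^7)$ factors. This is asymptotically optimal when $k\to\infty$ and $bk^7\ll\rho\ll n$. Twice as many factors give every orthogonal update of rank $\rho$.
- We deduce that, for large $b$ and $k$, block butterfly matrices need about twice as many factors as $\mathcal{GS}$-matrices, or more, to become universal.

## 2 Orthogonal parametrizations and their depth

**Tailored layouts.** With $2\times2$ blocks, the triangular mesh of Reck et al. [1994] has depth about $2n$, and the rectangular mesh of Clements et al. [2016] has depth $n$. Kumar and Dhand [2020] give versions with larger blocks, based on elimination and on the cosine–sine decomposition. Parallel Givens elimination with freely chosen pairs was analysed by Modi and Clarke [1984] and Cosnard and Robert [1986]. Aaronson and Arkhipov [2011] prescribe $\rho$ columns at depth $O(\rho\log n)$. All of these choose the connections to suit the factorization.

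**Fixed layouts.** For butterflies, Dao et al. [2020] and Liu et al. [2024] represent an arbitrary orthogonal matrix by $O(n)$ butterfly matrices and their transposes, that is, by $O(n\log n)$ factors. For $n=b^k$, combining a tailored mesh with permutation routing [Beneš, 1965; Wu and Feng, 1981] gives $O((n/b)\log_b n)$ factors. We know of no better published bound for orthogonal blocks and the fixed shuffle. The geometry of orthogonal $\mathcal{GS}$-classes is studied by Aliev and Rakhuba [2026].

**Borrowed ideas.** Pairing rows that have equally many leading zeros comes from the work on parallel Givens elimination cited above. Weighted digit sums on de Bruijn graphs were used for a different purpose by Mykkeltveit [1972]. Section 5 uses oblivious amplitude amplification [Berry et al., 2014] and the partition theorem of Marcus et al. [2015]. Its square-root saving is inspired by Rosenthal [2021].

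## 3 Orthogonal $\mathcal{GS}$-matrices

### 3.1 Definitions

Let $n=br$ with $b\ge2$. The perfect shuffle $P=P_{(r,n)}$ sends coordinate $i\in\{0,\dots,n-1\}$ to
$$\sigma(i)=(i\bmod r)\,b+\lfloor i/r\rfloor .$$

**Definition 3.1.** The class $\mathcal G_m$ consists of all products $B_mP\cdots B_2P\,B_1P$ in which each $B_t$ is block-diagonal with $r$ blocks from $O(b)$.

**Definition 3.2.** The pair $(n,b)$ is *admissible* if $n=db^k$, where $k\ge1$, $d\mid b$ and $d<b$. We write $\varepsilon_k=\sqrt{\ln(2k)/k}$.

A *frame* is a matrix with orthonormal columns. The frame $E_J$ consists of the coordinate vectors indexed by $J$, and $E_\rho$ consists of the first $\rho$ of them. A frame is *supported* on a set of coordinates if its other rows vanish. An orthogonal matrix *acts on* a set of coordinates if it fixes all other coordinate vectors. All constants in $O(\cdot)$ are absolute.

### 3.2 Expressiveness

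**Theorem 1.** *There is an absolute constant $C$ such that, for every admissible pair $(n,b)$,*
$$\mathcal G_m=O(n)\qquad\text{whenever}\qquad m\ge(1+C\varepsilon_k)\,\frac{n-1}{b-1}.$$
*If $m<(n-1)/(b-1)$, then products of $m$ such block-diagonal factors with arbitrary permutations form a set of measure zero in $O(n)$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $(n,b)$ be admissible, let $1\le\rho\le n$, and put*
$$m_\rho=(2+C\varepsilon_k)\frac{\rho}{b-1}+Ck^7 .$$

1. *If $m\ge m_\rho$, every $n\times\rho$ frame equals $QE_\rho$ for some $Q\in\mathcal G_m$.*
2. *If $m\ge 2m_\rho$, then $\mathcal G_m$ contains every $Q\in O(n)$ with $\operatorname{rank}(Q-I)\le\rho$.*

*Even with arbitrary permutations, either conclusion requires $m\ge\bigl(2-\frac{\rho+1}{n}\bigr)\frac{\rho}{b-1}$.*

*Proof of the lower bounds.* One factor has $n(b-1)/2$ parameters, and there are finitely many choices of permutations. So the products form a semialgebraic set of dimension at most $mn(b-1)/2$. The group $O(n)$ has dimension $n(n-1)/2$. The set of $n\times\rho$ frames and the set of $Q$ with $\operatorname{rank}(Q-I)=\rho$ both have dimension $\rho(n-\rho)+\rho(\rho-1)/2$. ∎

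The upper bounds are proved in Section 6.

### 3.3 Comparison to block butterfly matrices

A block butterfly factor [Liu et al., 2024] uses a fixed partition of the coordinates into groups of size $b/2$. Each of its blocks mixes two groups.

**Proposition 1.** *If products of $m$ orthogonal block butterfly factors cover $SO(n)$, then $m\ge 2n/b-1$.*

*Proof.* Let $s=b/2$. Each factor ranges over a group that contains $\Gamma=O(s)^{n/s}$ with codimension $ns/2$. Elements of $\Gamma$ can be passed between adjacent factors without changing the product. So the products have dimension at most $n(s-1)/2+mns/2$, and this must be at least $n(n-1)/2$. ∎

## 4 Elimination along the shuffle

From now on $(n,b)$ is admissible.

### 4.1 Digits and layers

Write a coordinate in mixed radix, starting from the most significant digit, as
$$(u_1,w_1,u_2,w_2,\dots,u_k,w_k,u_{k+1}),\qquad 0\le u_j<d,\quad 0\le w_j<b/d .$$
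Indices of $u$ are taken modulo $k+1$, and indices of $w$ modulo $k$. Two coordinates lie in the same block when they differ only in the last two digits.

Let $S$ be the permutation sending this string to $(u_2,w_2,\dots,u_{k+1},w_1,u_1)$. It rotates the $u$'s and the $w$'s separately. The images of a coordinate under $S$ and under $P$ lie in the same block, so replacing $P$ by $S$ does not change $\mathcal G_m$. Conjugating the $t$-th factor by $S^t$ gives
$$\mathcal G_m=S^m\,K_m\cdots K_1. \tag{1}$$
Here the *layer* $K_t$ is the group of orthogonal matrices that mix only coordinates agreeing in all digits other than $u_t,w_t$. Let $\operatorname{depth}(Q)$ be the least $m$ with $Q\in K_m\cdots K_1$.

A *free factor* is an orthogonal matrix that becomes block-diagonal, with blocks of size at most $b$, after permuting its rows and its columns.

**Lemma 1.**

1. $\operatorname{depth}(Q_2Q_1)\le\operatorname{depth}(Q_1)+\operatorname{depth}(Q_2)+k(k+1)$.
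2. *Permutation matrices and free factors have depth $O(k^2)$.*
3. $\operatorname{depth}(Q^\top)\le\operatorname{depth}(Q)+O(k^2)$.
4. *$Q\in\mathcal G_m$ for all $m\ge\operatorname{depth}(Q)+O(k^2)$.*

*Proof.* Every layer contains the identity, and the layers repeat with period $k(k+1)$. This gives part 1.

For part 2 we use Beneš's argument. By König's edge-colouring theorem, a permutation of a product of two finite sets is a composition of three permutations, changing only the first, only the second, and only the first component. By induction, any permutation of our coordinates is a composition of $4k+1$ permutations that each change one digit. Every digit is served within any $k+1$ consecutive layers, so the depth is $O(k^2)$.

The blocks of a free factor can be packed greedily into at most $2r$ bins of capacity $b$. So a free factor is a product of two elements of $K_1$ and three permutations.

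For part 3, let $m=\operatorname{depth}(Q)$. Let $\Pi$ relabel both families of digits by $t\mapsto m+1-t$. Then $\Pi K_t\Pi^\top=K_{m+1-t}$, so $\Pi Q^\top\Pi^\top$ has depth at most $m$.

For part 4, apply parts 1 and 2 to $S^{-m}Q$ and use (1). ∎

### 4.2 The elimination schedule

Suppose the $b$ rows in a block all have $z$ leading zeros. A QR factorization gives the row in slot $a\in\{0,\dots,b-1\}$ at least $z+a$ leading zeros. This is one new zero for each parameter of the block.

The difficulty is to repeat this. The position of a row records the slots it recently occupied. Rows that differ in the oldest record are about to share a block, so they have made unequal progress. Our schedule discounts each gain linearly with its age, so that it has no weight left when those rows meet. A constant drift repays the discounted amount at almost all positions.

**Proposition 2.** *Let $\Omega$ be a finite product of finite sets, whose components we call digits. Let $\Delta_1,\dots,\Delta_T$ be sets of digits, each taking $b$ joint values. Assume that any $h+1$ consecutive sets are pairwise disjoint, where $h\ge1$. A $t$-block is a set of $b$ points of $\Omega$ that agree outside $\Delta_t$. Let $0<\eta<1/2$ and*
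$$1\le\rho\le(b-1)\bigl((\tfrac12-\eta)T-2h\bigr).$$
*Then for every $Z\in\mathbb R^{\Omega\times\rho}$ there are orthogonal matrices $L_t$, mixing coordinates only within $t$-blocks, such that $L_T\cdots L_1Z$ has at most $Te^{-2\eta^2h}|\Omega|$ nonzero rows.*

*Proof.* Number the joint values of $\Delta_t$ from $0$ to $b-1$, and let $a_t(x)$ be the value at $x\in\Omega$. Put $\mu=(\frac12-\eta)(b-1)$. For $h\le t\le T$ define
$$\varphi_t(x)=\sum_{j=0}^{h-1}\Bigl(1-\frac jh\Bigr)a_{t-j}(x)+\mu(t-h)-h(b-1).$$
Then $\varphi_h\le0$ and $\varphi_T\ge\rho$ everywhere.

For $t>h$, the function $\varphi_{t-1}$ depends only on $\Delta_{t-1},\dots,\Delta_{t-h}$. It is therefore constant on each $t$-block. Moreover,
$$\varphi_t=\varphi_{t-1}+a_t+\mu-\frac1h\sum_{j=1}^h a_{t-j}. \tag{2}$$
The average in (2) is also constant on each $t$-block. Call the block *good* if this average is at least $\mu$. On a good block, $\varphi_t\le\varphi_{t-1}+a_t$.

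For uniformly random $x$, the values $a_{t-1}(x),\dots,a_{t-h}(x)$ are independent and uniform. By Hoeffding's inequality, at most $e^{-2\eta^2h}|\Omega|$ points lie in $t$-blocks that are not good.

Call row $x$ of $L_t\cdots L_1Z$ *on time* if it vanishes in every column $i\in\{1,\dots,\rho\}$ with $i\le\varphi_t(x)$. Otherwise call it *late*. Take $L_1=\dots=L_h=I$. At time $h$ no row is late.

For $t>h$, consider a good $t$-block containing $p$ rows that are on time at time $t-1$. Let $z=\max(0,\lfloor\varphi_{t-1}\rfloor)$ on this block. Move these rows to slots $0,\dots,p-1$. Then apply a QR factorization to their entries beyond column $z$, mixing only these $p$ rows. The row in slot $a<p$ now vanishes in all columns up to $z+a$, so it is on time at time $t$.

Thus the number of late rows does not increase in a good block. On the other blocks use the identity. Each step adds at most $e^{-2\eta^2h}|\Omega|$ late rows. At time $T$, every row that is on time is zero. ∎

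The hypotheses are unchanged when the order of $\Delta_1,\dots,\Delta_T$ is reversed. We will use both orders.

## 5 Low-rank corrections

Proposition 2 leaves a small fraction of the rows nonzero. Eliminating them one column at a time would cost more than the main step. Instead we use the many remaining coordinates as workspace. Put $c=\lfloor b/2\rfloor$.

We need the following result [Marcus et al., 2015, Corollary 1.5]. *If $\sum_i v_iv_i^\top=I$ and $\|v_i\|^2\le\delta$ for all $i$, then for every positive integer $q$ the indices can be partitioned into $q$ sets $\Lambda$, each satisfying*
$$\Bigl\|\sum_{i\in\Lambda}v_iv_i^\top\Bigr\|\le\bigl(q^{-1/2}+\delta^{1/2}\bigr)^2 .$$

**Lemma 2.** *Let $X$ be an $n\times\rho$ frame supported on $N$ coordinates, and let $g=\lceil\rho/c\rceil$. If $6gN\le n$, then $X=VE_\rho$, where $V$ is a product of $O(k\sqrt g)$ free factors.*

*Proof.* We may assume that the support consists of the first $N$ coordinates. We may also assume $N\ge c$, since otherwise one block suffices. Let $\bar X$ be the top $N$ rows of $X$.

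Call a frame *disjoint* if its columns have disjoint supports. A disjoint frame with at most $n$ rows, padded with zeros, forms the first columns of a product of $k+1$ free factors. Indeed, a $b$-ary tree of height $k+1$ reduces each column to a coordinate vector, and the trees run in parallel.

*Step 1: factor a multiple of $\bar X$.* Write $\bar X=(X_1,\dots,X_g)$, with at most $c$ columns in each $X_j$. Put $\delta=c/N$.

Replace each row $v$ of $X_j$ by $\nu=\max(1,\lceil\|v\|^2/\delta\rceil)$ copies of $v/\sqrt\nu$. The result is $F_jX_j$, where $F_j$ is a disjoint frame with at most $N+c/\delta=2N$ rows. The frame $F_jX_j$ has squared row norms at most $\delta$.

Apply the partition theorem to its rows with $q=\lceil N/c\rceil$. Subdivide the parts into nonempty pieces of at most $c$ rows. This gives $q_j\le q+2N/c\le4/\delta$ submatrices, each of norm at most $2\sqrt\delta$.

Let $D_j$ be the direct sum of these submatrices, multiplied by $\sqrt{q_j}/4$. Let $A_j$ be a stack of $q_j$ identity matrices, divided by $\sqrt{q_j}$. Then $\|D_j\|\le1$, the disjoint frame $A_j$ has at most $4N$ rows, and $F_j^\top D_jA_j=X_j/4$. Set
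$$A=\bigoplus_jA_j,\qquad D=\bigoplus_jD_j,\qquad F=\frac1{\sqrt g}\begin{pmatrix}F_1\\ \vdots\\ F_g\end{pmatrix}.$$
Then $A$ and $F$ are disjoint frames, and $F^\top DA=\bar X/(4\sqrt g)$.

Let $\ell=\lceil4\sqrt g\rceil$ and $\theta=\pi/(4\ell+2)$. Since $\sin\theta\le1/(4\sqrt g)$, we can scale $D$ down so that $F^\top DA=\sin\theta\,\bar X$.

*Step 2: make the factors orthogonal.* Each rectangular block $H$ of $D$ is a corner of the orthogonal matrix
$$\begin{pmatrix}H&(I-HH^\top)^{1/2}\\(I-H^\top H)^{1/2}&-H^\top\end{pmatrix},$$
which has size at most $2c\le b$. These sizes add up to at most $6gN\le n$. So $D$ is the top left corner of a free factor $\hat D$.

Extend $A$ and $F$ to orthogonal matrices $\hat A$ and $\hat F$ by trees. The matrix $W=\hat F^\top\hat D\hat A$ is a product of $O(k)$ free factors, and its top left $N\times\rho$ corner is $\sin\theta\,\bar X$. Hence
$$WE_\rho=\sin\theta\,X+\cos\theta\,Y,$$
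where $Y$ is a frame supported outside the first $N$ coordinates.

*Step 3: amplify.* Let $\Sigma$ change the signs of the first $N$ coordinates. Put $G=W(2E_\rho E_\rho^\top-I)W^\top\Sigma$. Since $X^\top Y=0$, direct multiplication gives
$$G(\sin\alpha\,X+\cos\alpha\,Y)=\sin(\alpha+2\theta)\,X+\cos(\alpha+2\theta)\,Y .$$
As $(2\ell+1)\theta=\pi/2$, we can take $V=G^\ell W$. ∎

**Proposition 3.** *Let $Q\in O(n)$ and $\operatorname{rank}(Q-I)\le\rho$, where $\rho\ge1$.*

1. *If $Q$ acts on $N$ coordinates and $6\lceil\rho/c\rceil N\le n$, then $\operatorname{depth}(Q)=O\bigl(k^3\sqrt{\lceil\rho/c\rceil}\bigr)$.*
2. *In all cases, $\operatorname{depth}(Q)=O(k^3\lceil\rho/b\rceil)$.*

*Proof.* The real normal form gives $Q=I+X(R-I)X^\top$. Here $X$ is a frame spanning the range of $Q-I$, and $R$ is orthogonal with diagonal blocks of size at most two. If the first columns of an orthogonal matrix $V$ form $X$, then
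$$Q=V(R\oplus I)V^\top. \tag{3}$$
Part 1 follows from Lemmas 1 and 2. By (3), the workspace is restored exactly, whatever it contained.

For part 2, write $Q$ as a product of at most $\rho$ reflections and group them $c$ at a time. It then suffices to treat $\rho\le c$.

A QR factorization in each block leaves at most $b/2$ nonzero rows of $X$ per block. So one free factor halves the number of occupied blocks, rounding up. After four such steps, $X$ occupies at most $\lceil r/16\rceil$ blocks. Either this is a single block, or it is at most $n/8$ coordinates and Lemma 2 applies with $g=1$. In both cases (3) holds with $V$ a product of $O(k)$ free factors. ∎

We also use a standard fact. One $n\times\rho$ frame can be mapped to another by at most $\rho$ Householder reflections, acting on the union of their supports.

## 6 Proofs of the main theorems

Let $k_0$ be a sufficiently large absolute constant. For $k<k_0$, both theorems follow from Proposition 3(2), the fact just stated and Lemma 1(4), by enlarging $C$. So assume $k\ge k_0$, and set
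$$\eta=4\sqrt{\frac{\ln k}{k}},\qquad f=\lceil9\log_2k\rceil,\qquad h=k-2f-1,\qquad M=k^6(k+1),$$
$$\rho_0=\Bigl\lfloor(b-1)\Bigl(\bigl(\tfrac12-\eta\bigr)\bigl(1-\tfrac{2f}k\bigr)M-2k\Bigr)\Bigr\rfloor=\bigl(\tfrac12-O(\varepsilon_k)\bigr)(b-1)M .$$
For large $k_0$ we have $\eta<1/4$, $h\ge k/2$ and $\rho_0\ge1$. Since $n\ge b\,2^{k-1}$, we also have $\rho_0\le nk^{-9}$.

### 6.1 Running several eliminations at once

A *task* on a set of coordinates $I$ is a pair of frames $X,Y$ supported on $I$. They have the same number of columns, at most $\rho_0$, and one of them consists of coordinate vectors. A *solution* is an orthogonal matrix $U$ acting on $I$ with $UX=Y$.

**Proposition 4.** *Fix at most four disjoint sets of coordinates. For each set there is a rule assigning a solution to every task on that set, such that any product of these solutions, one from each set, has depth at most $(1+O(\varepsilon_k))M$. Each rule is independent of the tasks on the other sets.*

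*Proof.* Fixing the digits $u_1,\dots,u_f,w_1,\dots,w_f$ divides the coordinates into $b^f$ *cells*, each of size $s\le nk^{-9}$. Give each set $I$ its own $\lfloor|I|/s\rfloor$ cells. Choose a permutation $\Pi$ that fills these cells with elements of $I$. It depends only on the sets.

Call a layer *active* if it uses none of the fixed digits. Active layers act independently on different cells. Among layers $1,\dots,M$, the number of active ones is $T\ge(1-2f/k)M$.

Any $k$ consecutive layers use disjoint digits and include at least $k-2f=h+1$ active layers. So within each cell, the active layers satisfy the hypotheses of Proposition 2 for up to $\rho_0$ columns. The surviving fraction of rows is at most
$$Te^{-2\eta^2h}\le2k^7\cdot k^{-16}=2k^{-9}.$$

Consider a task $(X,Y)$ on $I$.

- If $Y$ consists of coordinate vectors, apply Proposition 2 to the rows of $\Pi X$ in each cell of $I$. Conjugating back by $\Pi$ gives a matrix $U_0$ acting on $I$ such that $U_0X$ has at most $2nk^{-9}+s$ nonzero rows. Choose a product $R$ of at most $\rho_0$ reflections with $RU_0X=Y$. The solution is $RU_0$.
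- Otherwise $X$ consists of coordinate vectors. Apply Proposition 2 to $\Pi Y$ with the layers in reverse order, and transpose. This gives $U_0$, built from the layers in their usual order, such that $U_0^\top Y$ has at most $2nk^{-9}+s$ nonzero rows. Choose $R$ in the same way with $RX=U_0^\top Y$. The solution is $U_0R$.

The matrices $U_0$ for different sets use different cells. Their product therefore lies in $\Pi^\top K_M\cdots K_1\Pi$.

Each $R$ acts on $N\le4nk^{-9}$ coordinates of its own set. Also $\lceil\rho_0/c\rceil\le M$ and $6MN\le48nk^{-2}\le n$. By Proposition 3(1),
$$\operatorname{depth}(R)=O(k^3\sqrt M)=O(M/\sqrt k).$$
Matrices acting on disjoint sets commute, so the corrections can be collected before and after the common $M$ layers. Lemma 1 completes the proof. ∎

### 6.2 Proof of Theorem 2

Divide the columns of a frame $X$ into $\lceil\rho/\rho_0\rceil$ panels of width at most $\rho_0$. Use Proposition 4 to map the first panel to the first coordinate vectors. By orthogonality, the other columns then vanish on those coordinates. Continue on the remaining coordinates.

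This gives $U$ with $UX=E_\rho$ and
$$\operatorname{depth}(U)\le\Bigl(\frac{\rho}{\rho_0}+1\Bigr)(1+O(\varepsilon_k))M=(2+O(\varepsilon_k))\frac{\rho}{b-1}+O(k^7).$$
Part 1 follows by applying Lemma 1 to $U^\top$. Part 2 follows from (3) with $V=U^\top$. ∎

### 6.3 Proof of Theorem 1

Taking $\rho=n$ above loses a factor of two, because finished coordinates stay idle. We recover this factor by running shrinking and growing eliminations side by side.

If $n$ is odd, one reflection reduces the target to a matrix that fixes the last coordinate vector. This costs depth $O(k^3)$. So assume that $Q$ acts on the first $2p$ coordinates, where $p=\lfloor n/2\rfloor$.

The cosine–sine decomposition [Paige and Wei, 1994] gives
$$Q=(U\oplus U')\,\Theta\,(V\oplus V'),\qquad U,U',V,V'\in O(p),$$
where $\Theta$ is a product of plane rotations, each pairing the $i$-th coordinates of the two halves.

Partition $\{1,\dots,p\}$ into sets $J_1,\dots,J_q$ of size at most $\rho_0$, with $q=\lceil p/\rho_0\rceil$. Write $J_{\le j}$ and $J_{\ge j}$ for the corresponding unions. For $0\le j\le q$, *round $j$* uses the rules of Proposition 4 for four sets: the copies of $J_{\le j}$ and of $J_{\ge j+1}$ in the two halves.

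*Factoring $V$.* Start with $\tilde V_1=V$. Given $\tilde V_j$ acting on $J_{\ge j}$, let $V_j$ be the solution in round $j-1$ of the task $(\tilde V_j^\top E_{J_j},E_{J_j})$ on $J_{\ge j}$. Then $\tilde V_{j+1}=\tilde V_jV_j^\top$ acts on $J_{\ge j+1}$. Hence $V=V_q\cdots V_1$.

*Factoring $U$.* Start with $\tilde U_q=U$. Given $\tilde U_j$ acting on $J_{\le j}$, let $U_j$ be the solution in round $j$ of the task $(E_{J_j},\tilde U_jE_{J_j})$ on $J_{\le j}$. Then $\tilde U_{j-1}=U_j^\top\tilde U_j$ acts on $J_{\le j-1}$. Hence $U=U_q\cdots U_1$.

The two recursions run in opposite directions. There is no circularity, because each rule depends only on its own task.

Factor $V'$ and $U'$ in the same way, and put $\mathbf V_j=V_j\oplus V_j'$ and $\mathbf U_j=U_j\oplus U_j'$. Write $\Theta=\Theta_q\cdots\Theta_1$, where $\Theta_j$ acts on the two copies of $J_j$.

For $i>j$, both $\mathbf U_j$ and $\Theta_j$ commute with both $\Theta_i$ and $\mathbf V_i$. Therefore
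$$Q=\mathbf U_q\,\Theta_q\,(\mathbf V_q\mathbf U_{q-1})\,\Theta_{q-1}\cdots\Theta_2\,(\mathbf V_2\mathbf U_1)\,\Theta_1\,\mathbf V_1 .$$
This is a product of $q+1$ rounds and $q$ free factors. By Proposition 4 and Lemma 1,
$$\operatorname{depth}(Q)\le\Bigl(\frac{n}{2\rho_0}+2\Bigr)(1+O(\varepsilon_k))M=(1+O(\varepsilon_k))\frac{n-1}{b-1}.$$
The last step uses $M=O(k^7)$ and $n/b\ge2^{k-1}$. Lemma 1(4) finishes the proof. ∎

**Remark 1.** Blocks from $SO(b)$, as produced by the matrix exponential, suffice for Theorem 1 after adding $k+1$ factors. The only restriction is the necessary one, $\det Q=(\det P)^m$.

To see this, move signs to the left, so that any product becomes a diagonal sign matrix times a product with blocks in $SO(b)$. By the density theorem of Gorbunov et al. [2024], the pairs of coordinates that share a block in one of $k+1$ successive factors form a connected graph. Changing both signs in such pairs produces every diagonal sign matrix of determinant one.

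## 7 Applications

**Orthogonal fine-tuning.** Householder reflection adaptation [Yuan et al., 2024] learns a product of $\rho$ reflections. For admissible sizes, Theorem 2 places all such adapters in one class $\mathcal G_m$. When $k\to\infty$ and $\rho\gg bk^7$, this class has $(2+o(1))n\rho$ parameters, asymptotically as many as a rank-$\rho$ additive adapter. It also realizes every assignment of $\rho$ input vectors to $\rho$ output vectors that preserves inner products.

**Monarch matrices.** For $n=b^2$, the factors are those of Monarch matrices [Dao et al., 2022]. An absolute constant number of orthogonal factors then represents every orthogonal update of rank at most $\sqrt n$.

**Butterfly matrices.** For $b=2$ and $n=2^k$, the set $K_k\cdots K_1$ consists of the orthogonal butterfly matrices. So every orthogonal matrix is a product of $(1+o(1))\,n/\log_2n$ of them, and this number is asymptotically optimal. The constructions recalled in Section 2 use order $n$.

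## 8 Concluding remarks and limitations

The perfect shuffle was chosen because it produces dense matrices as early as possible. For admissible sizes and $k\to\infty$, it also produces all orthogonal matrices as early as possible, up to a factor $1+o(1)$.

The error term decays slowly and the constants are large, so the theorems do not give competitive factor counts at current network widths. For fixed $k$, including the Monarch case, they determine the depth only up to a constant factor. We do not treat non-admissible sizes, and we do not know whether exactly $\lceil(n-1)/(b-1)\rceil$ factors suffice.

Finally, the results concern representation and make no claim about training. For $b\ge4$, the proof uses the partition theorem only as an existence statement.
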